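# The Last Digit of the Closed Form: Modular Model Counting with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

First-Order Model Counting (FOMC) for two-variable logic with counting quantifiers (C²) and cardinality constraints has a closed form, computable in time polynomial in the domain size $n$. We ask how hard it is to find its residue modulo a fixed integer when $n$ is written in binary. Without cardinality constraints, the residues are ultimately periodic by the Specker–Blatter theorem. We show that a finite automaton still computes them modulo prime powers if the constraints are linear and each constrained binary predicate excludes some complete bipartite graph. This holds for all monadic second-order sentences over unary and binary predicates. In contrast, the count of $\forall x\exists y.R(x,y)\land |R|=2n$ is $\mathrm{Mod}_p\mathrm P$-complete modulo every prime $p$, and we prove a matching upper bound for C². Finally, we show that modulo a prime, the inclusion-exclusion formula for counting functions becomes hard if its sign $-1$ is replaced by any other nonzero weight.

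## Introduction

First-Order Model Counting asks for the number $\mathrm{FOMC}(\Phi,n)$ of models of a sentence $\Phi$ on the domain $\{1,\dots,n\}$. Its weighted version, WFOMC, underlies lifted probabilistic inference. Malhotra and Serafini (2022) give a closed form for both problems in the two-variable fragment FO², extended with counting quantifiers and with *cardinality constraints*, which restrict the number $|P|$ of true ground atoms of a predicate $P$.

For polynomial time in $n$, all these extensions are equally harmless. The closed form is, however, a sum of products of binomial coefficients, and the residue of a binomial coefficient can be read off the digits of its arguments. This suggests a finer question:

> *Can the last digit of the closed form be read off the digits of $n$?*

Formally, we fix a sentence $\Phi$, a constraint $\rho$ and a modulus $M$, and ask for $\mathrm{FOMC}(\Phi\land\rho,n)\bmod M$ in time polynomial in $\log n$. All predicates are unary or binary. Our answer has four parts:

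1. *Linear constraints on unary and sparse predicates are easy.* A binary predicate is sparse if the models exclude some fixed complete bipartite graph from it. For every monadic second-order (MSO) sentence, the residues modulo a prime power are then computed by a finite automaton (Theorem 1).

2. *One constraint on a binary predicate is as hard as possible.* Let $D(n)$ be the number of $n\times n$ zero-one matrices with $2n$ ones and no zero row. For every prime $p$, any Boolean circuit can be efficiently turned into a number $n$ such that $D(n)$ counts its satisfying assignments modulo $p$ (Theorem 2). No C² sentence with polynomial-time checkable constraints is harder (Theorem 3).

3. *The sign in the closed form is exceptional.* Inclusion-exclusion counts functions by the sum $\sum_k w^{n-k}\binom nk\binom{kn}{n}$ at $w=-1$. Modulo a prime, this sum is easy for $w\equiv0,-1$ and hard for every other $w$ (Theorem 4).

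4. *For FO², sparseness is the exact boundary.* If a predicate is not sparse, then some universal extension of the sentence, with linear constraints on unary predicates and on one subrelation of that predicate, is hard modulo all large primes (Theorem 5).

After discussing related work, we recall the closed form for universal formulas. We then treat cardinality constraints, existential quantifiers, counting quantifiers, weights and dense predicates, in one section each. Two proofs are given in the appendix.

## Related Work

Beame et al. (2015) give the closed form for universal FO² sentences. Van den Broeck, Meert and Darwiche (2014) remove existential quantifiers with the weight $-1$, and Kuželka (2021) proves that C² with cardinality constraints is domain-liftable. Malhotra and Serafini (2022) combine these extensions into the formula studied here. Tóth and Kuželka (2024) and Sun et al. (2026) give faster algorithms, which remain polynomial in $n$. Hardness results such as those of Beame et al. (2015) and Kuang et al. (2025) take $n$ in unary and leave the liftable fragment. Our hard sentences lie inside it.

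Blatter and Specker (1984; see also Specker 1988) prove that the model counts of an MSO sentence over unary and binary predicates are ultimately periodic modulo every integer. Their theorem fails for arity four (Fischer 2003) and for arity three (Fischer and Makowsky 2024). Kotek and Makowsky (2010) study weighted variants. It is well known that equating two cardinalities destroys periodicity; see the survey of Fischer, Kotek and Makowsky (2011). Theorem 1 supplies the property that replaces it. Its proof uses Blatter and Specker's idea of contracting $p$ interchangeable elements, which we carry out with polynomial coefficients that record cardinalities.

Binomial sums with affine arguments are diagonals of rational functions (Bostan, Lairez and Salvy 2017), so automata compute their residues modulo prime powers (Denef and Lipshitz 1987; Rowland and Yassawi 2015). Our hard sums leave this class only through the product $kn$. Encoding computation in digits and testing it with binomial coefficients is a classical Diophantine technique (Jones and Matiyasevich 1984). Manders and Adleman (1978) show that a single quadratic equation can be NP-complete. We know of no earlier study of the complexity of residues of model counts under cardinality constraints.

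## Modular FOMC for Universal Formulas

Languages are finite and have equality, but no constants or function symbols. A *1-type* assigns truth values to the atoms in the single variable $x$. A *table* assigns truth values to the atoms containing both $x$ and $y$, where $x\ne y$. A *pure universal* sentence has the form $\Psi=\forall x\forall y.\psi(x,y)$ with $\psi$ quantifier-free.

A *cardinality constraint* is a condition on $n$ and the numbers $|P|$ that can be checked in time polynomial in their binary length. It is *linear* if it is a Boolean combination of linear inequalities with integer coefficients. Symmetric weights give each true atom of $P$ a factor $w(P)$ and each false atom a factor $\bar w(P)$. Weights that we do not mention equal $1$. We write $[\,\cdot\,]$ for the indicator of a condition.

Let $i,j$ range over the 1-types satisfying $\psi(x,x)$. Let $n_{ijv}\in\{0,1\}$ say whether $\Psi$ allows the table $v$ between $i$ and $j$. Put $\mathbf k(i,j)=k_ik_j$ for $i<j$ and $\mathbf k(i,i)=\binom{k_i}2$. The closed form of Malhotra and Serafini is

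$$
\mathrm{WFOMC}(\Psi\land\rho,n)=\sum_{(\mathbf k,\mathbf h)\models\rho} w(\mathbf k,\mathbf h)\binom n{\mathbf k}\prod_{i\le j}\binom{\mathbf k(i,j)}{\mathbf h^{ij}}\prod_v n_{ijv}^{\,h^{ij}_v}. \tag{1}
$$

Here $k_i$ counts the elements of 1-type $i$, and $h^{ij}_v$ counts the pairs with 1-types $i,j$ and table $v$. Every $|P|$ is a linear function of $(\mathbf k,\mathbf h)$, and $w(\mathbf k,\mathbf h)$ is the corresponding product of weights. The identity holds for weights in any commutative ring.

**Example 1.** Let $\Psi=\forall x\forall y.P(x)\to\neg R(x,y)$, let $w(P)=w$, and let $\rho$ be $|R|=cn$. If $k$ elements lie outside $P$, then $kn$ pairs are available to $R$. The weighted count is therefore

$$
T_{w,c}(n)=\sum_{k=0}^n w^{n-k}\binom nk\binom{kn}{cn}. \tag{2}
$$

By inclusion-exclusion, $T_{-1,c}(n)=\mathrm{FOMC}(\forall x\exists y.R(x,y)\land|R|=cn,\,n)$. Hence $T_{-1,1}(n)=n^n$ and $T_{-1,2}(n)=D(n)$. The first values of $D$ are $0,1,81,10896$.

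We use Lucas' theorem in the following form. If $X$ is a power of the prime $p$, and $a_s,b_s$ are the base-$X$ digits of $a,b$, then $\binom ab\equiv\prod_s\binom{a_s}{b_s}\pmod p$.

**Definition 1.** A sequence is *$p$-automatic* if a finite automaton outputs its $n$-th term on reading the base-$p$ digits of $n$. An integer sequence $a(n)$ is *universal modulo $p$* if a polynomial-time algorithm maps every Boolean circuit $C$ to a number $n$, in binary, with
$$a(n)\equiv\#C\pmod p,$$
where $\#C$ is the number of satisfying assignments of $C$.

Ultimately periodic sequences are $p$-automatic, and $p$-automatic sequences are computable in time polynomial in $\log n$. The class $\mathrm{Mod}_p\mathrm P$ consists of the languages $\{x: p\nmid f(x)\}$ with $f\in\#\mathrm P$. For a universal sequence, deciding whether $p\nmid a(n)$ is $\mathrm{Mod}_p\mathrm P$-hard. A polynomial-time algorithm would then imply $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani 1986).

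## Modular FOMC for Cardinality Constraints

**Definition 2 (Sparse predicate).** A binary predicate $R$ is *sparse in $\Phi$* if there is a $t$ such that no finite model $\omega$ of $\Phi$ has disjoint $t$-element sets $U,V$ with $U\times V\subseteq R^\omega$.

Functions, relations of bounded out-degree and edge relations of planar graphs are sparse. Given a set $\mathcal P$ of predicates, let $\Lambda=\mathbb Z[z_P:P\in\mathcal P]$ and

$$
\mathbf z^\omega=\prod_{P\in\mathcal P}z_P^{|P^\omega|},\qquad Z_n=\sum_{\omega\models\Phi}\mathbf z^\omega ,
$$

where the sum is over the models on $\{1,\dots,n\}$. Any convention for the empty domain will do.

**Theorem 1.** *Let $\Phi$ be an MSO sentence over unary and binary predicates. Suppose that every predicate in $\mathcal P$ is unary or sparse in $\Phi$. Then, for every prime power $p^a$:*

1. *There are $\lambda_1,\dots,\lambda_r\in\Lambda$ such that $Z_{n+r}\equiv\sum_{i=1}^r\lambda_iZ_{n+r-i}\pmod{p^a}$ for all $n\ge0$.*
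2. *For every linear constraint $\rho$ on the predicates of $\mathcal P$, the sequence $\mathrm{FOMC}(\Phi\land\rho,n)\bmod p^a$ is $p$-automatic.*

By the Chinese remainder theorem, the residue modulo any fixed $M$ is then computable in time polynomial in $\log n$.

**Example 2.** Theorem 1 applies to the number of labelled planar graphs with $n$ vertices and $2n$ edges. It also applies to $\mathrm{FOMC}(2|A|=n,\,n)$, which is $\binom n{n/2}$ for even $n$. Modulo $3$, this is nonzero exactly when $n/2$ has no ternary digit $2$. That set is infinite and has density zero, so "automatic" cannot be improved to "ultimately periodic".

The proof needs interpretations whose elements can stand for whole substructures. A *coloured structure* is a finite set with a colour for each element, taken from a fixed finite set, and a table for each ordered pair of distinct elements. The table of $(d,c)$ is the reverse of the table of $(c,d)$. Ordinary interpretations are the case in which the colours are the 1-types. We identify a colour with the one-element structure of that colour.

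A *context* $\gamma$ is a coloured structure $\gamma^\circ$ together with a table between each of its elements and one extra point, the *hole*. For a nonempty structure $C$, we obtain $\gamma[C]$ by putting $C$ in place of the hole. Each element of $C$ takes the tables of the hole towards $\gamma^\circ$.

**Definition 3 (Closed weight).** An isomorphism-invariant function $f$ from coloured structures to $\Lambda$ is *closed* if, for every nonempty $C$ whose elements all have the same colour, there are $\lambda_{C,\sigma}\in\Lambda$ with
$$f(\gamma[C])=\sum_{\text{colours }\sigma}\lambda_{C,\sigma}\,f(\gamma[\sigma])\qquad\text{for all contexts }\gamma .$$

Take one indeterminate $Y_\sigma$ for each colour. Let $\langle\prod_\sigma Y_\sigma^{k_\sigma}\rangle_f$ be the sum of $f$ over all choices of tables on a fixed set with $k_\sigma$ elements of colour $\sigma$. Extend $\langle\cdot\rangle_f$ linearly to $\Lambda[\mathbf Y]$, and define the ideal

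$$I_a(f)=\{F:\ \langle FG\rangle_f\in p^a\Lambda\text{ for all }G\in\Lambda[\mathbf Y]\}.$$

**Lemma 1.** *If $f$ is closed, then $\Lambda[\mathbf Y]/I_a(f)$ is a finitely generated $\Lambda$-module for every $a\ge0$. In particular, for every $F\in\Lambda[\mathbf Y]$ there is a monic polynomial $\chi$ over $\Lambda$ with $\chi(F)\in I_a(f)$.*

We prove Lemma 1 in the appendix.

*Proof (of Theorem 1).* Let $f(\omega)=[\omega\models\Phi]\,\mathbf z^\omega$. For each nonempty interpretation $C$, let $f_C$ be the function $\gamma\mapsto f(\gamma[C])$. We first show that these functions span a finitely generated $\Lambda$-module.

The truth of $\Phi$ in $\gamma[C]$ depends on $C$ only through the MSO sentences true in $C$ whose quantifier rank is at most that of $\Phi$. This is the standard composition property behind the Specker–Blatter theorem (Fischer, Kotek and Makowsky 2011). Hence there are only finitely many different functions $e_C(\gamma)=[\gamma[C]\models\Phi]\,\mathbf z^{\gamma^\circ}$.

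For binary $P\in\mathcal P$, let $\delta_P(\gamma)$ be the number of true $P$-atoms between the hole and $\gamma^\circ$, in either direction. If $C$ has $s$ elements, then

$$f_C(\gamma)=\mathbf z^C\,e_C(\gamma)\prod_{P\text{ binary}}z_P^{\,s\,\delta_P(\gamma)}.$$

Choose $t$ witnessing sparseness for all binary $P\in\mathcal P$. For $s<t$, the function $f_C$ is a multiple of one of finitely many functions. For $s\ge t$, sparseness gives $e_C(\gamma)=0$ unless every $\delta_P(\gamma)$ is less than $2t$. In that case $f_C$ is a $\Lambda$-combination of the finitely many functions $e_C(\gamma)\,[\boldsymbol\delta(\gamma)=\boldsymbol\delta]$ in which all entries of $\boldsymbol\delta$ are less than $2t$.

Thus all $f_C$ lie in a finitely generated module. Since $\Lambda$ is Noetherian, their span is generated by finitely many of them, say $f_{C_1},\dots,f_{C_u}$. We include each one-element interpretation once in this list.

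Now use $C_1,\dots,C_u$ as colours. For a structure or context $\omega$ in these colours, let $\omega^*$ result from replacing each element by its colour, as in the substitution above. Put $f^*(\omega)=f(\omega^*)$. Then $f^*(\gamma[C])=f_{C^*}(\gamma^*)$, and $f_{C^*}$ is a combination of the $f_{C_i}$. So $f^*$ is closed.

Let $F$ be the sum of the $Y_\sigma$ over the one-element interpretations $\sigma$, so that $Z_n=\langle F^n\rangle_{f^*}$. Lemma 1 gives a monic $\chi$ with $\langle\chi(F)F^n\rangle_{f^*}\equiv0\pmod{p^a}$ for all $n$. This is part 1. Part 2 follows from it by standard automata constructions, given in the appendix. ∎

## Modular FOMC for Existential Quantifiers

The predicate $R$ is not sparse in $\forall x\exists y.R(x,y)$. Under the constraint $|R|=n$ this does no harm, since the count is $n^n$. Under $|R|=2n$ the residues simulate all of #P.

**Theorem 2.** *For every prime $p$, the sequence*
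$$D(n)=\mathrm{FOMC}(\forall x\exists y.R(x,y)\land|R|=2n,\;n)$$
*is universal modulo $p$, and $D(n)\bmod p$ is not $p$-automatic.*

We will choose $n$ with few nonzero digits. The corresponding digits of $k$ in (2) act as variables. The product $kn$ brings two of them together wherever their positions add up to a third position.

We treat four parameter settings at once. Rows B, C and D cover Theorem 2, and row A will be used for Theorem 4.

| Row | prime | $w$ | $c$ | $d_0$ | $d$ | $\beta(0),\beta(1)$ | $\tau(\ell)$ |
|---|---|---|---|---|---|---|---|
| A | $p\ge3$ | $\not\equiv0,-1$ | 1 | 1 | 1 | $w,\ 2$ | $(w+1)\ell+w+2$ |
| B | $p\ge5$ | $-1$ | 2 | 2 | 1 | $-1,\ 6$ | $2\ell+5$ |
| C | $p=3$ | $-1$ | 2 | 2 | 2 | $1,\ 1$ | $2\ell^2+2$ |
| D | $p=2$ | $-1$ | 2 | 3 | 3 | $1,\ 1$ | $[\ell\not\equiv0\bmod4]$ |

The last two columns are the values in $\mathbb F_p$ of

$$\beta(y)=\varphi(dy,0),\qquad \tau(\ell)=\sum_{x=0}^d\varphi(x,d\ell),$$

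where

$$\varphi(x,L)=w^{d-x}\binom dx\binom{cd+d_0x+dL}{cd}.$$

Rows A and B follow by substitution.

In row C, the values $\varphi(x,0)$ are $1,-30,70$. With $q=4+4\ell$ we get
$$\tau(\ell)=\binom q4-2\binom{q+2}4+\binom{q+4}4=2q^2+2q+1\equiv2\ell^2+2 .$$

In row D, every $\binom3x$ is odd, and $\binom q6$ is odd exactly when $q\equiv6,7\pmod 8$. So $\varphi(x,3\ell)$ is odd exactly when $3x+\ell\equiv0,1\pmod8$. The solutions $x\in\{0,1,2,3\}$ are $x=0,3$ if $\ell\equiv0\pmod 8$. There are none if $\ell\equiv4$, and there is exactly one otherwise.

In every row, therefore,

$$\varphi(x,0)\neq0\iff x\in\{0,d\},\qquad\tau(0)=\beta(0)+\beta(1),\qquad\tau(1)\ne\tau(0). \tag{3}$$

**Lemma 2.** *Fix a row. Let $E$ be a finite set of positive integers, let $X>9(|E|+1)$ be a power of $p$, and let $n=d_0+d\sum_{e\in E}X^e$. Then*

$$T_{w,c}(n)\equiv\sum_{\mathbf x\in\{0,\dots,d\}^E}\ \prod_{t\in E}\varphi(x_t,L_t)\pmod p,\qquad L_t=\sum_{e\in E:\ t-e\in E}x_e .$$

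*Proof.* By Lucas' theorem, only the numbers $k=k_0+\sum_{e\in E}x_eX^e$ with $0\le k_0\le d_0$ and $0\le x_e\le d$ contribute to (2). The digits of $k$ and $n$ are at most $3$, so neither $kn$ nor $cn$ produces a carry in base $X$.

The digit of $kn$ at position $0$ is $k_0d_0$, and its digit at $t\in E$ is $k_0d+d_0x_t+dL_t$. At all other positions the digit of $cn$ is zero, which gives the factor $1$. Since $w^X\equiv w$, the power $w^{n-k}$ also factors over the positions.

The factor at position $0$ is $w^{d_0-k_0}\binom{d_0}{k_0}\binom{k_0d_0}{cd_0}$. It vanishes for $k_0<c$ and is $1$ modulo $p$ for $k_0=c$. The only remaining case is $k_0=3$ in row D, where it is $84\equiv0$. Hence only $k_0=c$ contributes, and the factor at $t$ is then $\varphi(x_t,L_t)$. ∎

**Example 3.** Take row B with $p=7$ and $X=49$. In $E=\{1,3\}$ no position is a sum of two positions, so $D(117700)\equiv\tau(0)^2\equiv4$. In $E=\{1,2\}$ the second digit sees the first, so $D(2452)\equiv\beta(0)\tau(0)+\beta(1)\tau(1)\equiv2$.

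A *network* consists of a set $V$ of Boolean variables and a list of *tests*. A test $(S,h)$ has a set $S\subseteq V$ and $|S|+2h$ further Boolean variables of its own, called its *fillers*, where $h\ge0$. The network is either *plain*, with filler weight $\beta'=\beta$, or *guarded*, with filler weight $\beta'(y)=\beta(y)\tau(y)$. Its *value* in $\mathbb F_p$ is

$$\sum_{\mathbf y}\ \prod_{u\in V}\beta(y_u)\prod_{\text{fillers }f}\beta'(y_f)\prod_{\text{tests }(S,h)}\tau\Big(\sum_{u\in S}y_u+\sum_{f\text{ filler of the test}}y_f\Big),$$

where $\mathbf y$ ranges over all assignments to the variables and fillers.

**Lemma 3.** *Fix a row. Given a network, one can compute in polynomial time a number $n$, of the form in Lemma 2, such that $T_{w,c}(n)$ is congruent modulo $p$ to the value of the network.*

*Proof.* Introduce a *low* symbol $u$ for each variable in $V$. For each test $(S,h)$, introduce $h$ new low symbols $g$ and one *high* symbol $t$. Consider the following formal expressions:

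- the symbols $u\in V$ and the high symbols $t$;
- for each test, $t-u$ for $u\in S$, and both $g$ and $t-g$ for its $h$ symbols $g$, which together represent its fillers;
- if the network is guarded, the double $2f$ of every filler $f$.

We claim that the only formal identities $e+e'=e''$ among these expressions are

$$u+(t-u)=t,\qquad g+(t-g)=t,\qquad f+f=2f. \tag{4}$$

If $e''$ has no high symbol, then neither summand has one, and the identity is $g+g=2g$.

If $e''$ contains $t$ once, then one summand is a low symbol or its double. The other is $t$, or $t$ minus a low symbol. No low symbol has a positive coefficient in $e''$, so the low symbols must cancel.

If $e''$ contains $t$ twice, its low coefficients sum to $-2$. This excludes a summand without $t$, because the other summand would already have low sum $-2$. So both summands contain $t$ once, and both equal $e''/2$. This proves the claim.

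Let $r$ be the number of symbols. Assign them increasing positive integers greedily, low symbols first, so that no nonzero integer combination whose absolute coefficients sum to at most $12$ vanishes. Each step excludes at most $(2r+1)^{12}$ values. The integers therefore have magnitude polynomial in $r$ and are found in polynomial time.

The absolute coefficients of each expression sum to at most $4$. Hence the expressions take distinct positive values, and the set $E$ of these values has no additive relations $e+e'=e''$ other than (4). Take the least admissible $X$ in Lemma 2. Then $n$ has polynomially many bits.

At the position $e$ of a variable or filler we have $L_e=0$. By (3) we may write $x_e=dy_e$ with $y_e\in\{0,1\}$, and the factor at $e$ is $\beta(y_e)$. The positions $t$ and $2f$ are never summands in (4), so their digits occur only in their own factors. Summing these digits out gives the factor of the test at $t$, and $\tau(y_f)$ at $2f$. ∎

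*Proof (of Theorem 2).* We prove both assertions for $T_{w,c}$ in all four rows.

First turn the circuit $C$, with AND and NOT gates, into a system of constraints "exactly one variable in $S$ is true", with $|S|\le3$. This is a parsimonious form of the one-in-three reduction of Schaefer (1978). Give each wire $u$ a complement by $u+\bar u=1$. A NOT gate is a constraint of the same form. Replace each gate $a=u\land v$ by

$$a+b+\bar u=1,\qquad a+b'+\bar v=1,\qquad b+b'+b''=1,$$

with fresh $b,b',b''$. For each value of $u,v$, these have exactly one solution, and it has $a=uv$. Require the output wire to equal $1$. The system then has $\#C$ solutions.

By Lemma 3, it suffices to build a network whose value is this number. Its variables are those of the system. Write $y_S=\sum_{u\in S}y_u$.

*Rows A and B.* Here $\tau(\ell)=\lambda(\ell+\alpha)$ with $\lambda\ne0$. If $\beta(0)+\beta(1)\neq0$, use a plain network. Otherwise $\tau(0)=0$ by (3), and we use a guarded network, in which $\beta'(0)=0\neq\beta'(1)$. In both cases

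$$\nu=\beta'(0)+\beta'(1)\ne0,\qquad\mu=\beta'(1)/\nu\neq0 .$$

Since $\tau$ is affine, summing out the $j=|S|+2h$ fillers of a test leaves

$$\lambda\nu^{j}\,(y_S+\alpha+j\mu). \tag{5}$$

As $p$ is odd, a suitable $h<p$ makes (5) a known nonzero multiple of $y_S+a$, for any prescribed $a\in\mathbb F_p$.

If $\beta(0)\ne\beta(1)$, give each variable $u$ the factor $y_u+a$ with $a=\beta(1)/(\beta(0)-\beta(1))$. Its two values then have the same nonzero weight. For each constraint $S$, include the factors $y_S+a$ for all $a\neq-1$. Since $0\le y_S\le3$, their product is $(p-1)!\,[y_S=1]$.

The network now has value $\kappa\cdot\#C$ for a computable $\kappa\ne0$. Add a last test $(\emptyset,h)$ with $(p-1)\mid h$. By (5) it contributes $\lambda(\alpha+2h\mu)$, and some such $h<p(p-1)$ makes this equal to $\kappa^{-1}$.

*Row C.* Use a plain network. Summing out one filler replaces a function $\xi(\ell)$ by $\xi(\ell)+\xi(\ell+1)$. On $3$-periodic functions with values in $\mathbb F_3$, three such steps amount to multiplication by $2$. One step applied to $\tau$ gives $\ell^2+\ell=2\,[\ell\equiv1\bmod 3]$.

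For each constraint $S$, take a test $(S,h)$ with $h\le2$ and $|S|+2h\equiv1\pmod3$. It contributes $\pm[y_S=1]$ with a known sign. If the product of the signs is $-1$, add one unconstrained variable, which contributes $2=-1$.

*Row D.* Use a guarded network. Then $\beta'(0)=0$ and $\beta'(1)=1$, so all fillers equal $1$. The test $(S,h)$ contributes $0$ if $y_S+|S|+2h\equiv0\pmod4$, and $1$ otherwise. With $h\in\{0,1\}$ we can thus forbid any residue of $y_S$ modulo $4$ that has the parity of $|S|$.

Add a variable $o$ and forbid $y_o=1$. For each constraint $S$, forbid the sums $0$, $2$ and $3$, using $S$ or $S\cup\{o\}$ as parity requires. The value is $\#C$.

This proves universality. For the second assertion, fix a power $X>27$ of $p$ and take $E=\{u,v\}$ with $u<v$. Lemma 2 gives the residue $\tau(0)^2$ if $v\ne2u$, and $\beta(0)\tau(0)+\beta(1)\tau(1)$ if $v=2u$. By (3), these differ by $\beta(1)(\tau(1)-\tau(0))\ne0$.

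Suppose an automaton computed the residues. For large $u$, the run of zeros between positions $u$ and $2u$ could be lengthened by a positive multiple of $\log_pX$ without changing its output. This is a contradiction. ∎

## Modular FOMC for Counting Quantifiers

We now show that Theorem 2 is the worst case for C². The closed form of Malhotra and Serafini for counting quantifiers divides by factorials, which need not be invertible modulo $M$. We keep their signed predicates $B_s$ and replace the factorials by roots of unity.

**Theorem 3.** *For every C² sentence $\Phi$, cardinality constraint $\rho$, integer symmetric weights and modulus $M$, there is a function $f\in\#\mathrm P$, with input in binary, such that $\mathrm{WFOMC}(\Phi\land\rho,n)\equiv f(n)\pmod M$ for all $n\ge1$.*

*Proof.* Every quantifier of C² is a Boolean combination of quantifiers $\exists^{=m}$ with $m\ge0$. Naming subformulas by fresh predicates, we may therefore assume that

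$$\Phi=\Phi_0\land\bigwedge_s\forall x.\big(A_s(x)\leftrightarrow\exists^{=m_s}y.R_s(x,y)\big),$$

with $\Phi_0$ pure universal. Each original model has exactly one expansion to the fresh predicates.

Let $\deg_s(c)$ be the number of $R_s$-successors of $c$. The indicator of the $s$-th equivalence at $c$ is

$$[A_s(c)]\,[\deg_s(c)=m_s]+[\neg A_s(c)]-[\neg A_s(c)]\,[\deg_s(c)=m_s].$$

We may thus replace the equivalence by a fresh unary predicate $B_s$ of weight $-1$, disjoint from $A_s$, and the requirement that $\deg_s=m_s$ on $G_s=A_s\cup B_s$.

Choose a prime $q>\max_sm_s$ that does not divide $M$. A degree congruent to $m_s$ modulo $q$ is at least $m_s$. Hence the requirement is equivalent to

$$\deg_s(c)\equiv m_s\!\!\pmod q\ \text{ for all }c\in G_s,\qquad\sum_{c\in G_s}\deg_s(c)=m_s|G_s|. \tag{6}$$

Work in the finite ring $K=(\mathbb Z/M)[\zeta]/(1+\zeta+\dots+\zeta^{q-1})$, in which

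$$[d\equiv m\bmod q]=q^{-1}\sum_{j=0}^{q-1}\zeta^{j(d-m)}.$$

Partition $G_s$ by fresh unary predicates $J_{sj}$, for $0\le j<q$, of weight $q^{-1}\zeta^{-jm_s}$. Define binary predicates $N_{sj}(x,y)\leftrightarrow J_{sj}(x)\land R_s(x,y)$ of weight $\zeta^j$. Summing over the partitions produces the indicator of the first condition in (6). The second condition is the cardinality constraint $\sum_j|N_{sj}|=m_s(|A_s|+|B_s|)$.

All the new axioms are pure universal. So the image of the count in $K$ is a sum of the form (1).

Each index $(\mathbf k,\mathbf h)$ has $O(\log n)$ bits. Its term is computable in time polynomial in $\log n$. Powers are found by repeated squaring, and binomial coefficients modulo a fixed prime power are computable within this bound (Granville 1997).

The ring $K$ is free over $\mathbb Z/M$ with basis $1,\zeta,\dots,\zeta^{q-2}$. A nondeterministic machine guesses $(\mathbf k,\mathbf h)$, checks the constraints, and computes the coefficient $b\in\{0,\dots,M-1\}$ of $1$ in the term. It then accepts on $b$ branches. Its number of accepting paths is the required $f(n)$. ∎

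**Corollary 1.** *For every prime $p$, deciding whether $p\nmid D(n)$, with $n$ in binary, is $\mathrm{Mod}_p\mathrm P$-complete. For every $M\ge2$, computing $D(n)\bmod M$ is polynomial-time Turing equivalent to computing $\#C\bmod M$ for circuits $C$.*

*Proof.* Theorems 2 and 3 give the first assertion and the reduction to circuits. Conversely, an oracle for $D\bmod M$ evaluates every #P function modulo every prime $p\mid M$. As in Beigel and Gill (1992), the $i$-th base-$p$ digit of $\#C$ is $\binom{\#C}{p^i}\bmod p$, and this binomial coefficient is a #P function for fixed $i$. Finitely many such digits determine $\#C\bmod M$. ∎

## Weighted First-Order Model Counting

The closed form expresses $\forall x\exists^{=1}y.R(x,y)$ through the constraint $|R|=n$ and the universal sentence of Example 1, in which $R$ is not sparse. The result $n^n$ is nevertheless periodic modulo every prime. The next theorem shows how much this owes to the sign.

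**Theorem 4.** *Let $p$ be a prime and $w$ an integer. Consider the weighted count*
$$T_{w,1}(n)=\sum_k w^{n-k}\binom nk\binom{kn}n$$
*of $\forall x\forall y.(P(x)\to\neg R(x,y))\land|R|=n$ with $w(P)=w$.*

1. *If $w\equiv0$ or $w\equiv-1\pmod p$, then $T_{w,1}(n)\bmod p$ is computable in time polynomial in $\log n$.*
2. *Otherwise $T_{w,1}$ is universal modulo $p$, and deciding whether $p\nmid T_{w,1}(n)$ is $\mathrm{Mod}_p\mathrm P$-complete.*

*Proof.* In the first case the count is congruent to $\binom{n^2}n$ or to $n^n$. These residues are computed by Lucas' theorem and by repeated squaring. In the second case $p$ is odd and we are in row A, for which universality was shown in the proof of Theorem 2. Membership follows from Theorem 3. ∎

**Example 4.** Deleting the sign from the identity $\sum_k(-1)^{n-k}\binom nk\binom{kn}n=n^n$ gives the unweighted count $T_{1,1}(n)$. By Theorem 4, finding its last decimal digit is $\mathrm{Mod}_5\mathrm P$-hard.

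## Modular FOMC for Dense Predicates

The sum $T_{1,1}$ can be planted in any predicate of an FO² sentence that is not sparse. Define an *$R$-query* to be a conjunction $\Psi\land\rho$ of the following kind. The sentence $\Psi$ is pure universal and may use fresh predicates. The constraint $\rho$ is linear, and it mentions only unary predicates and binary predicates $S$ for which $\Psi$ implies $S\subseteq R$.

**Theorem 5.** *Let $\Phi$ be an FO² sentence and $R$ a binary predicate of its language.*

1. *If $R$ is sparse in $\Phi$, then $\mathrm{FOMC}(\Phi\land\Psi\land\rho,n)\bmod p^a$ is $p$-automatic for every $R$-query $\Psi\land\rho$ and every prime power $p^a$.*
2. *Otherwise there is an $R$-query $\Psi\land\rho$ such that, for all sufficiently large primes $p$, deciding whether $p\nmid\mathrm{FOMC}(\Phi\land\Psi\land\rho,n)$ is $\mathrm{Mod}_p\mathrm P$-complete.*

*Proof.* Subrelations of a sparse predicate are sparse, so part 1 follows from Theorem 1.

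For part 2, let $\Phi'=\forall x\forall y.\psi\land\bigwedge_i\forall x\exists y.\psi_i$ be a Scott normal form of $\Phi$. The models of $\Phi$ are exactly the reducts of the models of $\Phi'$. Since $R$ is not sparse, the pigeonhole principle gives a finite model $\omega$ of $\Phi'$ with distinct elements $u,u',v,v'$ such that $R(u,v)$ holds, $u'$ has the 1-type of $u$, and $v'$ has the 1-type of $v$. Let $s$ be the size of $\omega$.

Extend $\omega$ by a set $B$ of copies of $u$ and a set $B'$ of copies of $v$, as follows:

- A copy of $u$ has the 1-type of $u$. It has the table of $(u,c)$ towards each old element $c\ne u$, and the table of $(u,u')$ towards $u$.
- Two copies of $u$ have the table of $(u,u')$, in either direction.
- Copies of $v$ are treated in the same way, using $v'$.
- Each pair in $B\times B'$ has the table of $(u,v)$.

Every pair of distinct elements in the extension is isomorphic to a pair in $\omega$, so the universal conjunct holds. Old elements keep their witnesses. A copy uses the witnesses of its original, or itself where the original is its own witness. Hence every such extension satisfies $\Phi'$.

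Let $\Psi$ be a sentence in the language of $\Phi$, with fresh unary predicates $A$, $B$, $B'$ and $K_c$ for $c\in\omega$, and a fresh binary predicate $S$. It states that:

- the predicates $K_c$, $B$ and $B'$ partition the domain;
- the 1-types and tables in the language of $\Phi$ are as in such an extension, with $K_c$ marking $c$;
- $A\subseteq B$ and $S\subseteq A\times B'$.

This sentence is pure universal and implies $S\subseteq R$. Let $\rho$ require $|K_c|=1$ for all $c$, and $|B|=|B'|=|S|$. Every model of $\Psi\land\rho$ satisfies $\Phi$. Choosing in turn the marked elements, the set $B$, the directions of the tables, and $A$ and $S$, we obtain

$$\mathrm{FOMC}(\Phi\land\Psi\land\rho,\,2b+s)=(2b+1)\cdots(2b+s)\binom{2b}b\,\eta^{\binom b2}\,T_{1,1}(b)$$

for a constant $\eta\in\{1,2,4\}$.

Let $p>s+2$. The numbers $b$ produced in row A satisfy $b\equiv1\pmod p$ and have only the digits $0$ and $1$ in base $p$. So all factors in front of $T_{1,1}(b)$ are nonzero modulo $p$. Hardness follows from the reduction for Theorem 4, and membership from Theorem 3. ∎

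Part 2 does not extend to C². Suppose that $\Phi$ leaves $R$ free and makes another predicate a bijection from a set $A$ to its complement. The permutations of $A$ act freely on the models with a given $A$. The count under any query is then zero for odd $n$ and divisible by $(n/2)!$ for even $n$.

## Conclusion

Cardinality constraints that are equally liftable can have very different residues. Linear constraints on unary and sparse predicates replace the periodicity of the Specker–Blatter theorem by automaticity modulo prime powers, for all MSO sentences over unary and binary predicates. The single constraint $|R|=2n$ on $\forall x\exists y.R(x,y)$ simulates all of #P modulo every prime, and C² goes no further. For FO², sparseness decides whether all linear queries on a predicate and its subrelations are automatic. We have not classified individual pairs of a sentence and a constraint. Theorem 4 shows that such a classification must account for the cancellations of inclusion-exclusion.

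## Appendix

### Closed Weights

*Proof of Lemma 1.* The second assertion follows from the first, since every element of a module-finite algebra is integral. We prove the first by induction on $a$, for all colour sets and all closed weights at once. For $a=0$ the quotient is zero.

Let $a\ge1$ and fix a colour $\pi$. Let $H=\mathbb Z/p$ be a set of $p$ elements of colour $\pi$. We record in the colour of every other element how it is attached to $H$. The new colours are the pairs $(\sigma,b)$, where $\sigma$ is an old colour and $b$ assigns a table to each element of $H$.

Given a choice $C$ of tables on $H$ and a structure $\omega$ in the new colours, let $C\oplus\omega$ be their union. In it, an element of colour $(\sigma,b)$ receives the colour $\sigma$ and the tables $b$ towards $H$. Put

$$g(\omega)=\sum_C f(C\oplus\omega).$$

The weight $g$ is closed. Indeed, let all elements of $C'$ have colour $(\sigma,b)$, and let $C'_0$ be $C'$ recoloured with $\sigma$. Then $C\oplus\gamma[C']$ is obtained by substituting $C'_0$ into a context that depends only on $C$, $\gamma$ and $b$. Closedness of $f$ gives
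$$g(\gamma[C'])=\sum_{\sigma'}\lambda_{C'_0,\sigma'}\,g(\gamma[(\sigma',b)]).$$

The rotation $\theta$ of $H$ permutes the attachments $b$, and hence the indeterminates $Y_{\sigma,b}$. It preserves $\langle\cdot\rangle_g$, because $f$ is isomorphism-invariant and $g$ sums over all $C$. Since $p$ is prime, every nonconstant $b$ has an orbit of size $p$. Choose a set $\mathcal B$ of representatives of these orbits, and put

$$W_\sigma=\sum_{b}Y_{\sigma,b},\qquad U_\sigma=\sum_{b\text{ constant}}Y_{\sigma,b},\qquad V_\sigma=\sum_{b\in\mathcal B}Y_{\sigma,b}.$$

The forms $U_\sigma$ and $W_\sigma$ are $\theta$-invariant, and $W_\sigma-U_\sigma=\sum_{i=0}^{p-1}\theta^iV_\sigma$. So every $\theta$-invariant $N\in I_{a-1}(g)$ satisfies

$$\langle(W_\sigma-U_\sigma)N\rangle_g=p\,\langle V_\sigma N\rangle_g\in p^a\Lambda. \tag{7}$$

Let $L=\sum_C\sum_\sigma\lambda_{C,\sigma}Y_\sigma$. For every polynomial $F$ in the old indeterminates,

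$$\langle Y_\pi^pF\rangle_f=\langle F(\mathbf W)\rangle_g,\qquad\langle LF\rangle_f=\langle F(\mathbf U)\rangle_g. \tag{8}$$

It suffices to check (8) for monomials $F$. The first identity sums over all attachments to $H$. The second sums over the constant attachments, which give exactly the structures $\gamma[C]$, and then applies Definition 3.

By induction, there is a monic $\chi$ with $\chi(U_\pi),\chi(W_\pi)\in I_{a-1}(g)$: take the product of one polynomial for each. For any $G$, the polynomial $F=\chi(Y_\pi)^2G$ satisfies

$$
\begin{aligned}
F(\mathbf W)-F(\mathbf U)={}&\chi(W_\pi)^2\,\big(G(\mathbf W)-G(\mathbf U)\big)\\
&+\big(\chi(W_\pi)+\chi(U_\pi)\big)\,G(\mathbf U)\,\big(\chi(W_\pi)-\chi(U_\pi)\big).
\end{aligned}
$$

In each summand, the first factor is $\theta$-invariant and lies in $I_{a-1}(g)$. The last factor is a combination of the differences $W_\sigma-U_\sigma$ with coefficients in $\Lambda[\mathbf U,\mathbf W]$. By (7), $\langle F(\mathbf W)-F(\mathbf U)\rangle_g\in p^a\Lambda$. Since $G$ is arbitrary, (8) gives

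$$(Y_\pi^p-L)\,\chi(Y_\pi)^2\in I_a(f).$$

The form $L$ is linear and $p\ge2$. So this polynomial is a power $Y_\pi^{r_\pi}$ plus terms of smaller total degree. We have such a relation for every colour $\pi$. By induction on total degree, the finitely many monomials with every exponent $k_\pi<r_\pi$ span $\Lambda[\mathbf Y]/I_a(f)$. ∎

### From Recurrences to Automata

*Proof of Theorem 1, part 2.* Work over $\mathbb Z/p^a$, and let $c(n,\mathbf m)$ be the coefficient of $\mathbf z^{\mathbf m}$ in $Z_n$. By part 1, $\sum_nZ_nx^n$ is a quotient of polynomials whose denominator $Q_0$ has constant term $1$. The recurrence also gives a constant $\kappa$ such that $Z_n\bmod p^a$ has degree at most $\kappa(n+1)$.

We first build an automaton for $c(n,\mathbf m)$, following Denef and Lipshitz (1987). Put $Q=Q_0^{p^{a-1}}$, so that $Q(x,\mathbf z)^p=Q(x^p,\mathbf z^p)$, and write the series as $N/Q$. For a tuple $\mathbf r$ of base-$p$ digits, let $\Gamma_{\mathbf r}$ keep the monomials with exponent vector $p\mathbf e+\mathbf r$ and replace that vector by $\mathbf e$. Then

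$$\Gamma_{\mathbf r}(N/Q)=\Gamma_{\mathbf r}(NQ^{p-1})/Q .$$

If $\deg N$ and $\deg Q$ are at most $h$, so is the degree of the new numerator. Hence only finitely many numerators are reachable. They are the states of an automaton that reads the digits of $(n,\mathbf m)$ in parallel, least significant first. The constant term of its final state is $c(n,\mathbf m)$.

A linear constraint is recognized by a finite automaton on the same input (Bruyère et al. 1994). The product automaton outputs $c(n,\mathbf m)\,[\rho(n,\mathbf m)]$.

For each digit $d$, let $\mathbf A_d$ be the sum of the transition matrices of this automaton over all digit tuples whose first entry is $d$. Let $\mathbf u$ be its initial vector and $\mathbf v$ its output vector. Fix $j$ with $p^j>\kappa$. If $n$ has the digits $n_0,\dots,n_{l-1}$, then every $\mathbf m$ with $c(n,\mathbf m)\ne0$ has all entries below $p^{l+j}$. Therefore

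$$\mathrm{FOMC}(\Phi\land\rho,n)\equiv\mathbf u\,\mathbf A_{n_0}\cdots\mathbf A_{n_{l-1}}\,\mathbf A_0^{\,j}\,\mathbf v\pmod{p^a}.$$

The row vectors $\mathbf u\,\mathbf A_{n_0}\cdots\mathbf A_{n_i}$ range over a finite set. They are the states of the required automaton. ∎
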